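# The Information Cost of Precision in Mutual Information Optimal Density Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much information a memoryless controller needs per digit of terminal accuracy. A noiseless single-input linear system with $n$ states is steered in $T$ steps from a Gaussian spread over $r$ directions to a Gaussian of width $\delta\to0$. With Gaussian priors, the value of mutual information (MI) optimal density control is $s\log(1/\delta)+O(1)$ for an integer $s$, which equals $n$ for systems in general position. With arbitrary priors, the coefficient for such systems is at least $rT/(T-n+r)$, and we give a necessary and sufficient arithmetic condition for equality. When $r<n<T$, the condition holds for almost every time-varying system and fails for every rational one. For all systems in general position, the coefficient tends to $r$ as $T\to\infty$, so Gaussian priors lose a factor approaching $n/r$. For a double integrator, the coefficient is $2$ with Gaussian priors, while with arbitrary priors it is $1+\Theta(1/\log T)$ under uniform sampling and $1+1/(T-1)$ under almost every sampling schedule.

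## 1 Introduction

MI optimal density control, introduced by Enami and Kashima [1], steers a linear system between two Gaussian distributions while penalizing input energy and the information that each input carries about the current state. The terminal constraint is motivated by safety, and the penalty by privacy and exploration. It is therefore natural to ask what a tighter target costs in information. Since [1] optimizes only over Gaussian priors, one should also ask whether that restriction changes the answer.

The same penalty has been studied without density constraints [2, 3, 4]. Fox and Tishby [4] work with linear Gaussian controllers and leave open when these are optimal. They are optimal if the penalty is replaced by directed information [5]. The basic lower bound is that the information used is at least the entropy removed from the state [6]. In other control problems, quantizing strategies can beat linear ones by an unbounded factor [7], and reachability under quantized inputs depends on rationality [8]. To our knowledge, the growth rate considered here has not been determined.

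Our constructions draw on interference alignment. The use of monomials in the coefficients comes from [9, 10], the use of digit expansions from [11, 12], and a loss at rational coefficients was discovered in [13]. The closest analogue of our main theorem is [14], which gives a condition for half a degree of freedom per user in an interference channel. That condition is sufficient for all channels and necessary for almost all. Its converse uses the independence of the transmitters, whereas control inputs may be arbitrarily dependent. Our converse uses a different argument and has no exceptional set among systems in general position.

**Contributions.** We call the coefficient of $\log(1/\delta)$ in the optimal value the *precision exponent*.

1. For Gaussian priors, the exponent is the least number of time steps whose inputs can cancel the initial uncertainty (Theorem 1). As a consequence, the problem of [1] is NP-hard.
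2. For arbitrary priors and systems in general position, the exponent is at least $rT/(T-n+r)$. We characterize the systems that attain this bound (Theorem 2).
3. Uniformly over systems in general position, the exponent tends to the entropy bound $r$ as the horizon grows (Theorem 3), while the Gaussian exponent remains $n$.

**Organization.** Section 2 formulates the problem. Sections 3 and 4 treat Gaussian and arbitrary priors, respectively. Section 5 transfers the results to Schrödinger bridges, Section 6 studies the double integrator, and Section 7 concludes.

**Notation.** We write $[\![k,l]\!]=\{k,\dots,l\}$. Logarithms are natural, and $L:=\log(1/\delta)$. The Euclidean and Frobenius norms are $\|\cdot\|$, and $|\cdot|$ denotes a determinant or a cardinality. The Moore–Penrose inverse of $G$ is $G^\dagger$, the orthogonal projection onto $E$ is $\Pi_E$, and $\langle\cdot\rangle$ denotes linear span. Shannon entropy, differential entropy and KL divergence are $H$, $\mathcal H$ and $\mathcal D_{\rm KL}$. For a random vector $y$, we set $H_\delta(y):=H(\lfloor y/\delta\rfloor)$, with the floor taken entrywise. Unless stated otherwise, asymptotic notation refers to $\delta\to0$ with the system fixed.

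## 2 Formulation of High-Precision MI Optimal Density Control

Fix invertible $A_k\in\mathbb R^{n\times n}$, vectors $B_k\in\mathbb R^n$, matrices $\Omega_0,\Omega_T\succ0$, and a matrix $P\succeq0$ of rank $r\ge1$.

**Problem 1.** For $\delta\in(0,1)$, minimize
$$J(\pi,\rho)=\mathbb E\Big[\sum_{k=0}^{T-1}\tfrac12u_k^2+\mathcal D_{\rm KL}[\pi_k(\cdot|x_k)\|\rho_k]\Big]$$
over policies $\pi$ and priors $\rho$, subject to
$$x_{k+1}=A_kx_k+B_ku_k,\qquad u_k\sim\pi_k(\cdot|x_k),$$
$$x_0\sim\mathcal N(0,P+\delta^2\Omega_0),\qquad x_T\sim\mathcal N(0,\delta^2\Omega_T).\tag{1}$$

Let $J_{\rm G}(\delta)$ be the infimum when $\rho_k=\mathcal N(0,R_k)$ with $R_k\ge0$. This is the problem of [1] with one input and no process noise. Let $J_*(\delta)$ be the infimum over all priors, for which the optimized KL term is the mutual information $\mathcal I(x_k;u_k)$. Define
$$\kappa_-:=\liminf_{\delta\to0}J_*(\delta)/L,\qquad \kappa_+:=\limsup_{\delta\to0}J_*(\delta)/L .$$

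Put $\Phi:=A_{T-1}\cdots A_0$, $g_k:=A_{T-1}\cdots A_{k+1}B_k$ and $G:=[g_0\ \cdots\ g_{T-1}]$. With $u=(u_0,\dots,u_{T-1})^\top$,
$$x_T=\Phi x_0+Gu.\tag{2}$$
We assume throughout that $\operatorname{rank}G=n$. The inputs must cancel a random vector that is close to the $r$-dimensional subspace $\mathcal V:=\Phi\operatorname{Im}P$.

Call a joint distribution of $(x_0,u)$ a *plan* if it satisfies (1) with $x_T$ given by (2). Its cost is
$$\mathcal C:=\tfrac12\mathbb E\|u\|^2+\mathbb E\,\mathcal D_{\rm KL}[p_{u|x_0}\,\|\,\rho_0\otimes\cdots\otimes\rho_{T-1}].$$

**Lemma 1.** *For every fixed $\rho$, the infimum of $J$ over policies equals the infimum of $\mathcal C$ over plans.*

**Proof.** The state $x_k$ is a function of $(x_0,u_0,\dots,u_{k-1})$. By the chain rule, a policy therefore induces a plan with $\mathcal C=J$. Conversely, given a plan, let $\pi_k(\cdot|x)$ be the distribution of $u_k$ given $x_k=x$. By induction, this policy reproduces the distribution of every $(x_k,u_k)$, and hence that of $x_T$. The chain rule and convexity of the KL divergence give $J\le\mathcal C$. $\square$

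The next lemma converts approximate steering into exact steering.

**Lemma 2.** *Let $\bar u=\bar u(x_0)$ satisfy $\mathbb E\|\bar u\|^2=O(1)$ and $\mathbb E\|\Phi x_0+G\bar u\|^2=O(\delta^2)$.*

*(a) If $\bar u_k=0$ for $k\notin S$, then $J_{\rm G}(\delta)\le|S|L+O(1)$.*

*(b) If each $\bar u_k$ takes values in a finite set $\mathcal A_k$, which may depend on $\delta$, then $J_*(\delta)\le\sum_k\log|\mathcal A_k|+O(1)$.*

**Proof.** Let $z\sim\mathcal N(0,\delta^2\Omega_T)$, $w\sim\mathcal N(0,I)$ and $x_0$ be independent. Set
$$u=\bar u+G^\dagger(z-\Phi x_0-G\bar u)+\delta(I-G^\dagger G)w .$$
Then $x_T=z$ and $\mathbb E\|u-\bar u\|^2=O(\delta^2)$. Given $x_0$, the vector $u$ is Gaussian, and its covariance is $\delta^2$ times a fixed positive definite matrix. For priors with densities, it follows that
$$\mathcal C=TL-\sum_k\mathbb E\log\rho_k(u_k)+O(1).$$
For (a), take $\rho_k=\mathcal N(0,1)$ for $k\in S$ and $\rho_k=\mathcal N(0,\delta^2)$ otherwise. For (b), let $\rho_k$ be the uniform mixture of $\mathcal N(a,\delta^2)$ over $a\in\mathcal A_k$. Keeping only the component $a=\bar u_k$ gives $-\mathbb E\log\rho_k(u_k)\le\log|\mathcal A_k|-L+O(1)$. $\square$

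## 3 Precision Exponent for Gaussian Priors

Define
$$s:=\min\{|S|:\ \mathcal V\subset\langle g_k:k\in S\rangle\}.$$

**Theorem 1.** $J_{\rm G}(\delta)=sL+O(1)$.

**Proof.** For a minimizing set $S$, choose $\bar u$ linear in $x_0$, supported on $S$, with $G\bar u=-\Pi_{\mathcal V}\Phi x_0$. Lemma 2(a) gives the upper bound.

For the lower bound, take a plan of finite cost with $\rho_k=\mathcal N(0,R_k)$. Put
$$\tilde P=\Phi P\Phi^\top,\qquad \Xi=\delta^2I+\sum_kR_kg_kg_k^\top,\qquad y=Gu+\delta w,$$
where $w$ is an independent standard Gaussian vector. By data processing,
$$\mathcal C\ge\mathbb E\,\mathcal D_{\rm KL}[p_{y|x_0}\|\mathcal N(0,\Xi)]=-\mathcal H(y|x_0)+\tfrac12\log|2\pi\Xi|+\tfrac12\mathbb E[y^\top\Xi^{-1}y].$$
Since $y+\Phi x_0=x_T+\delta w\sim\mathcal N(0,\delta^2(\Omega_T+I))$, we have
$$\mathcal H(y|x_0)\le\tfrac12\log|2\pi e\delta^2(\Omega_T+I)|,\qquad \operatorname{Tr}(\Xi^{-1}\tilde P)\le2\mathbb E[y^\top\Xi^{-1}y]+2\operatorname{Tr}(\Omega_T+I).$$
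With $C_0=\frac12\log|e(\Omega_T+I)|+\frac12\operatorname{Tr}(\Omega_T+I)$, this gives
$$\mathcal C\ge\tfrac12\log|\Xi/\delta^2|+\tfrac14\operatorname{Tr}(\Xi^{-1}\tilde P)-C_0.\tag{3}$$

There are finitely many index sets $S$, so some $c\in(0,1]$ has both of the following properties for all of them:

- The nonzero eigenvalues of $\sum_{k\in S}g_kg_k^\top$ are at least $c$.
- If $\mathcal V\not\subset\langle g_k:k\in S\rangle$, then some unit vector $\ell$ orthogonal to this span satisfies $\ell^\top\tilde P\ell\ge c(1+\|G\|^2)$.

Let $\theta$ be the largest of the values $R_k$ for which $\mathcal V\subset\langle g_k:R_k\ge\theta\rangle$, and put $t=\delta^2+\theta$. This span has dimension at least $s$. Hence $s$ eigenvalues of $\Xi$ are at least $ct$, and the others are at least $\delta^2$.

By maximality of $\theta$, the second property applies to $S=\{k:R_k>\theta\}$. For the resulting $\ell$,
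$$\operatorname{Tr}(\Xi^{-1}\tilde P)\ge\frac{\ell^\top\tilde P\ell}{\ell^\top\Xi\ell}\ge\frac ct .$$
Substituting into (3) and minimizing over $t>0$, we obtain
$$\mathcal C\ge sL+\frac s2\log(ct)+\frac c{4t}-C_0\ge sL-n\log\frac{2n}c-C_0.\tag{4}$$
This proves the theorem. $\square$

The nonconvexity noted in [1] thus contains a sparse recovery problem. Natarajan's reduction [15] gives the following consequence.

**Corollary 1.** *For rational data, computing $J_{\rm G}(\delta)$ within additive error $1$ is NP-hard, even when $A_k=I$.*

**Proof.** Take an instance of exact cover by 3-sets on $n$ elements, with $3\mid n$. Let the $B_k$ be the indicator vectors of the triples together with the $n$ unit vectors. Let $P=\mathbf 1\mathbf 1^\top$ and $\Omega_0=\Omega_T=I$.

Suppose that an exact cover exists. For each triple in it, let $u_k$ be minus the mean of the three corresponding state coordinates, plus independent $\mathcal N(0,\delta^2/3)$ noise. Set the other inputs to zero, and let $\rho_k$ be the distribution of $u_k$. Then $x_T\sim\mathcal N(0,\delta^2I)$, and each active step costs at most $\frac56+L+\frac12\log5$. Hence $J_{\rm G}\le\frac n3(L+2)$.

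If no exact cover exists, then $s\ge n/3+1$. In (4) we have $C_0\le2n$, and we may take $c=(4T)^{-n-1}$. Indeed, the nonzero eigenvalues in question are at most $3T$, and their product is a positive integer. Also, a nonzero squared distance from $\mathbf 1$ to a span of columns is a ratio of integer Gram determinants with denominator at most $3^n$. A choice of $\delta$ with polynomially many bits therefore separates the two cases by more than $2$. $\square$

## 4 Precision Exponent for Arbitrary Priors

We say that the system is in *general position* if it satisfies the following assumption, which is in force throughout this section.

**Assumption 1.** (i) Any $n$ of the $g_k$ are linearly independent. (ii) Any $n-r$ of the $g_k$, together with $\mathcal V$, span $\mathbb R^n$.

By (ii), no $n-1$ columns have a span containing $\mathcal V$. Hence $s=n$, however long the horizon.

**Remark 1.** For given $P$, Assumption 1 holds at all horizons $T\ge n$ for almost every time-invariant pair $(A,B)$. It requires countably many polynomials in $(A,B)$ to be nonzero, and none of them vanishes identically. To see this, take $A$ diagonal with distinct positive entries and $B=\mathbf 1$. Then (i) holds by the nonvanishing of generalized Vandermonde determinants, and (ii) holds for a generic $\operatorname{Im}P$. A change of basis carries that subspace to the given one.

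Define
$$\mathcal K:=\{u\in\mathbb R^T:Gu\in\mathcal V\},\qquad N:=\dim\mathcal K=T-n+r .$$
By (ii), any $N$ entries of $u$ form a coordinate system on $\mathcal K$.

### 4.1 Lower Bound

For square-integrable random vectors depending on $\delta$, write $z\lhd y$ if $\mathbb E\|z-\Lambda y\|^2=O(\delta^2)$ for a fixed matrix $\Lambda$.

**Lemma 3.** *If $z\lhd y$, then $H_\delta(y,z)\le H_\delta(y)+O(1)$. If also $z\lhd y'$, then*
$$H_\delta(y,y')+H_\delta(z)\le H_\delta(y)+H_\delta(y')+O(1).\tag{5}$$

**Proof.** The integer vector $\lfloor z/\delta\rfloor-\lfloor\Lambda\lfloor y/\delta\rfloor\rfloor$ has bounded second moment, and hence bounded entropy. This proves the first claim. The second then follows from the inequality $H(a,b)+H(c)\le H(a,c)+H(b,c)$. $\square$

**Proposition 1.** $J_*(\delta)\ge(rT/N)L-O(1)$.

**Proof.** Take a plan of finite cost. Its KL term is the divergence of $p_{x_0,u}$ from a product measure. Quantizing and then minimizing over product measures gives
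$$\mathcal C\ge H_\delta(x_0)+\sum_kH_\delta(u_k)-H_\delta(x_0,u).$$
By (1) and (2), $H_\delta(x_0)=rL+O(1)$ and $x_0\lhd u$. Therefore
$$\mathcal C\ge rL+\sum_kH_\delta(u_k)-H_\delta(u)-O(1),\qquad H_\delta(u)\ge rL-O(1).\tag{6}$$
The mean square distance from $Gu$ to $\mathcal V$ is $O(\delta^2)$, and so is that from $u$ to $\mathcal K$. Thus $u\lhd(u_k)_{k\in S}$ whenever $|S|=N$, and
$$\sum_{k\in S}H_\delta(u_k)\ge H_\delta(u)-O(1).\tag{7}$$
Averaging over $S$ gives $\sum_kH_\delta(u_k)\ge(T/N)H_\delta(u)-O(1)$. Hence
$$\mathcal C\ge rL+\frac{n-r}NH_\delta(u)-O(1)\ge\frac{rT}NL-O(1).\tag{8}$$
The constants do not depend on the plan or the prior. $\square$

### 4.2 Policies from Finite Digit Sets

Let $\mathcal W\subset\mathbb R^n$ be a subspace of dimension $p\ge1$. A *digit* for $\mathcal W$ is a random vector $d\in\mathbb R^T$ with finitely many values, together with a number $\beta>0$, such that $Gd$ lies in a fixed translate of $\mathcal W$ and
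$$\Pr(Gd\in Z)\le e^{-(p-\dim Z)\beta}\tag{9}$$
for every affine subspace $Z$ of that translate. The *price* of the digit is $\sum_kH(d_k)/\beta$. For $p=1$, condition (9) says that each value of $Gd$ has probability at most $e^{-\beta}$.

**Proposition 2.** *Suppose that $\mathcal V$ is an orthogonal direct sum of subspaces, each of which has a digit. Then $\kappa_+$ is at most the sum of their prices.*

**Proof.** Consider one summand $\mathcal W$. After subtracting a value of $d$, we may assume that $Gd\in\mathcal W$. Identify $\mathcal W$ isometrically with $\mathbb R^p$ and partition it into cubes of side $\delta$. Below, $C$ denotes constants independent of $\delta$. We use a second moment estimate and then a random covering, both of a standard kind.

Let $M=\lceil L/\beta\rceil$. Let $d^j,\tilde d^j$ $(1\le j\le M)$ be copies of $d$, and let $t_1,\dots,t_M$ be uniform on $[0,1/M]$, all independent. Put $b=\sum_jt_jd^j$ and $\tilde b=\sum_jt_j\tilde d^j$. These vectors are bounded uniformly in $\delta$.

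The span of the vectors $G(d^j-\tilde d^j)$ belongs to a finite family that does not depend on $\delta$. By (9), it equals a given $i$-dimensional member with probability at most $e^{-(p-i)\beta M}\le\delta^{p-i}$. In that event, select $i$ linearly independent differences and integrate over their coefficients $t_j$. The conditional probability that $\|Gb-G\tilde b\|\le\sqrt p\,\delta$ is then at most $C(M\delta)^i$. Summing over the family, we can fix $t_1,\dots,t_M$ so that
$$\sum_{\text{cubes }Q}\Pr(Gb\in Q)^2\le C(L\delta)^p.\tag{10}$$

Call an outcome *typical* if, for every $k$, the word $(d^1_k,\dots,d^M_k)$ has probability at least $\exp(-MH(d_k)-M^{2/3})$. By Chebyshev's inequality, the typical outcomes have total probability at least $1/2$ for small $\delta$. On them, $b_k$ takes at most $\exp(MH(d_k)+M^{2/3})$ values. By (10) and the Cauchy–Schwarz inequality, the typical values of $Gb$ meet at least $C^{-1}(L\delta)^{-p}$ cubes, all within a fixed ball.

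Translate these cubes by a uniformly random $a\in\delta\mathbb Z^p\cap[-2L,2L]^p$. A given cube meeting the ball of radius $L$ is covered with probability at least $C^{-1}L^{-2p}$. There are $e^{O(L)}$ such cubes. By a union bound, some list of $O(L^{2p+1})$ translations covers all of them.

For $v\in\mathcal W$ with $\|v\|\le L$, choose a typical $b$ and a listed $a$, depending only on the cube of $v$, such that $Gb+a$ lies in that cube. Set $q(v)=b+G^\dagger a$. For $\|v\|>L$, set $q(v)=0$. Then
$$\|q(v)\|\le C(1+\|v\|),\qquad \|Gq(v)-v\|\le\sqrt p\,\delta\quad\text{if }\|v\|\le L,$$
and $q_k$ takes at most $\exp(LH(d_k)/\beta+o(L))$ values.

Finally, let $\bar u$ be the sum of $-q(\Pi_{\mathcal W}\Phi x_0)$ over the summands. The event $\|\Phi x_0\|>L$ contributes $e^{-\Omega(L^2)}=O(\delta^2)$ to $\mathbb E\|\Phi x_0+G\bar u\|^2$. Lemma 2(b) completes the proof. $\square$

When $r=1$, one spare time step is already enough to beat Gaussian priors.

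**Corollary 2.** *If $r=1$ and $T>n\ge2$, then $\kappa_+\le n+1-\log_34<n-\frac14$.*

**Proof.** The vectors of $\mathcal K$ supported on $[\![0,n]\!]$ form a plane, in which $u_0=0$, $u_1=0$ and $u_2=0$ are distinct lines. Let $d$ be uniform on the vertices of a triangle with sides parallel to these lines. By Assumption 1(i), $G$ separates the vertices, so we may take $\beta=\log3$. Each of $d_0,d_1,d_2$ has entropy $\log3-\frac23\log2$. The other $n-2$ active entries have entropy at most $\log3$. $\square$

### 4.3 Attainment of the Lower Bound

If $r=n$, Theorem 1 and Proposition 1 give $\kappa_\pm=n$. Assume now that $r<n$. On $\mathcal K$ we can write
$$u_j=\sum_{k=0}^{N-1}c_{jk}u_k,\qquad j\in[\![N,T-1]\!].$$
Every $c_{jk}$ is nonzero, because any $N$ entries are coordinates. To remove the dependence on the units of the inputs, set
$$y_k:=c_{Nk}u_k,\qquad\gamma_{jk}:=\frac{c_{jk}c_{N0}}{c_{j0}c_{Nk}}.$$
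Then $\gamma_{j0}=\gamma_{Nk}=1$, and on $\mathcal K$,
$$u_j=\frac{c_{j0}}{c_{N0}}\sum_{k=0}^{N-1}\gamma_{jk}y_k.\tag{11}$$
Let $\mathbb F\subset\mathbb R$ be the field generated by the cross-ratios $\gamma_{jk}$. Let $\Gamma:\mathbb R^N\to\mathcal V$ be the surjective linear map $y\mapsto Gu$. Call a subspace *$\mathbb F$-rational* if it is spanned by vectors with entries in $\mathbb F$.

**Theorem 2.** *Suppose that Assumption 1 holds and $r<n$. If*
$$\dim\Gamma W\ge\frac rN\dim W\quad\text{for every $\mathbb F$-rational subspace }W\subset\mathbb R^N,\tag{12}$$
*then*
$$\kappa_-=\kappa_+=\frac{rT}{T-n+r}.$$
*If (12) fails, then $\kappa_->rT/(T-n+r)$.*

For $r=1$, condition (12) says that $\Gamma y\ne0$ for every nonzero $y\in\mathbb F^N$.

The converse uses von Staudt's classical construction of arithmetic from incidence. We include the form that we need.

**Lemma 4.** *Let $N\ge2$, and let $e_0,\dots,e_N$ be the standard basis of $\mathbb R^{N+1}$. Consider a family of subspaces closed under sums and intersections, and call a vector constructible if its span belongs to the family. Suppose that all $e_k$ and all $e_0+e_k$ are constructible. Then the entries of the constructible vectors of the form $e_0+\sum_{k\ge1}a_ke_k$ form a field $\mathbb F'$, and every vector with entries in $\mathbb F'$ is constructible.*

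**Proof.** For distinct $j,k\ge1$,
$$\langle e_j-e_k\rangle=\langle e_j,e_k\rangle\cap\langle e_0+e_j,e_0+e_k\rangle,\qquad \langle e_0+ae_j\rangle=\langle e_0,e_j\rangle\cap\langle e_0+ae_k,e_j-e_k\rangle .$$
Thus $\mathbb F':=\{a:e_0+ae_k\text{ is constructible}\}$ does not depend on $k\ge1$.

Setting some entries of a vector to zero preserves constructibility: add the corresponding axes and intersect with the span of the other axes. Conversely, $\langle e_0+\sum_ka_ke_k\rangle$ is the intersection over $k\ge1$ of the subspaces $\langle e_0+a_ke_k,\ e_l\ (l\ne0,k)\rangle$. Hence $e_0+\sum_ka_ke_k$ is constructible exactly when all $a_k$ belong to $\mathbb F'$.

For $a,b\in\mathbb F'$, with $b\neq0$ in the second line,
$$\langle e_0+(a-b)e_1+be_2\rangle=\langle e_0+ae_1,\ e_1-e_2\rangle\cap\langle e_0+be_2,\ e_1\rangle,$$
$$\langle e_0+(a/b)e_1+e_2\rangle=\langle e_0,\ e_0+ae_1+be_2\rangle\cap\langle e_0+e_2,\ e_1\rangle.$$
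Since $1\in\mathbb F'$, it follows that $\mathbb F'$ is a field. Vectors $f$ with $f_0\ne0$ are covered by scaling. If $f_0=0$, use $\langle f\rangle=\langle e_1,\dots,e_N\rangle\cap\langle e_0,e_0+f\rangle$. $\square$

**Proof of Theorem 2.** *Sufficiency.* We use the monomial alphabets of [10, 12, 14]. Let $\mathcal M_D\subset\mathbb F$ be the additive group generated by the monomials of degree at most $D$ in the $\gamma_{jk}$. It is free abelian. Its rank $\nu_D\ge1$ is nondecreasing and polynomially bounded in $D$, so $\liminf_D\nu_{D+1}/\nu_D=1$.

Fix $D$ and a basis of $\mathcal M_D$. Let $\mathcal U$ be the set of the $Q^{\nu_D}$ elements whose coordinates lie in $[\![0,Q-1]\!]$. Let $d\in\mathcal K$ correspond to a vector $y$ uniform on $\mathcal U^N$. Then $H(d_k)=\nu_D\log Q$ for $k<N$. The sums in (11) lie in $\mathcal M_{D+1}$ and have coordinates $O(Q)$ in a fixed basis. Hence $H(d_j)\le\nu_{D+1}\log(C_DQ)$ for $j\ge N$, with $C_D$ independent of $Q$.

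Consider the points of $\mathcal U^N$ that $\Gamma$ maps into an affine subspace of dimension $i$. Their differences span an $\mathbb F$-rational subspace $W$ with $\dim\Gamma W\le i$. By (12), $\dim W\le Ni/r$. A translate of $W$ projects injectively onto some $\dim W$ coordinates, so it contains at most $|\mathcal U|^{Ni/r}$ points of $\mathcal U^N$. Thus (9) holds with $\beta=(N/r)\nu_D\log Q$.

Applying Proposition 2 and letting $Q\to\infty$ gives
$$\kappa_+\le\frac rN\Big(N+(T-N)\frac{\nu_{D+1}}{\nu_D}\Big).$$
Taking the infimum over $D$ gives $\kappa_+\le rT/N$, which matches Proposition 1.

*Necessity.* Suppose that $\kappa_-=rT/N$. We prove (12). If $N=1$, then $\Gamma$ is bijective and (12) holds, so let $N\ge2$. Put $\sigma=rL/N$. Along a sequence $\delta\to0$, choose plans and priors with $\mathcal C=T\sigma+o(L)$.

By (6) and (8), $H_\delta(u)=N\sigma+o(L)$ and $\sum_kH_\delta(u_k)=T\sigma+o(L)$. The inequalities (7) are then tight on average up to $o(L)$, and hence individually. Comparing two sets $S$ that differ in one element gives
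$$H_\delta(u_k)=\sigma+o(L)\quad\text{for every }k.\tag{13}$$

For $k<N$, now put $y_k=\delta\lfloor c_{Nk}u_k/\delta\rfloor$. Then (11) and the identity $\Gamma y=-\Phi x_0$ hold up to errors of mean square $O(\delta^2)$. By Lemma 3, (13) and subadditivity,
$$H(y_0,\dots,y_{N-1})=N\sigma+o(L),\qquad H(y_0,\dots,y_{N-2})=(N-1)\sigma+o(L).$$
Using the copy device of Zhang and Yeung [16], let $y_N$ be a conditionally independent copy of $y_{N-1}$ given $(y_0,\dots,y_{N-2})$. The vector $Y=(y_0,\dots,y_N)$ has entropy
$$2N\sigma-(N-1)\sigma+o(L)=(N+1)\sigma+o(L).$$

For a fixed subspace $E\subset\mathbb R^{N+1}$, define its defect by
$$\Delta(E):=H_\delta(\Pi_EY)-\sigma\dim E .$$
Some $N+1-\dim E$ coordinate axes complete $E$ to the whole space, and each coordinate of $Y$ has entropy $\sigma+o(L)$. By Lemma 3, it follows that $\Delta(E)\ge-o(L)$. Moreover, (5) gives
$$\Delta(E+E')+\Delta(E\cap E')\le\Delta(E)+\Delta(E')+O(1).$$
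Consequently, the subspaces with $\Delta(E)=o(L)$ are closed under sums and intersections. This step parallels the treatment of critical subspaces in [17].

By (11), (13) and the definition of the copy, this family contains the lines spanned by
$$e_0,\dots,e_N,\qquad\sum_{k<N}\gamma_{jk}e_k\quad(N\le j<T),\qquad e_0+\dots+e_{N-2}+e_N .$$
Since $\gamma_{Nk}=1$, setting entries to zero produces every $e_0+e_k$. Lemma 4 therefore applies, and its field contains every $\gamma_{jk}$ because $\gamma_{j0}=1$. We conclude that $\Delta(E)=o(L)$ for every $\mathbb F$-rational $E$.

Let $W\subset\mathbb R^N$ be $\mathbb F$-rational. Put $E=W^\perp\times\{0\}$, which is also $\mathbb F$-rational, and put $Z=\mathcal V\cap(\Gamma W)^\perp$. Since $\Gamma^\top Z\subset W^\perp$, we have $\Pi_Z\Phi x_0\lhd\Pi_EY$. The covariance of the Gaussian vector $\Pi_Z\Phi x_0$ converges to a matrix that is positive definite on $Z$. Hence
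$$(r-\dim\Gamma W)L-O(1)\le H_\delta(\Pi_EY)=(N-\dim W)\frac rNL+o(L).$$
Dividing by $L$ and passing to the limit gives (12). $\square$

**Corollary 3.** *Let $r<n<T$.*

*(a) For any fixed $A_k$ and $P$, and almost every $(B_0,\dots,B_{T-1})$, Assumption 1 holds and*
$$\lim_{\delta\to0}\frac{J_*(\delta)}L=\frac{rT}{T-n+r}<n=\lim_{\delta\to0}\frac{J_{\rm G}(\delta)}L .$$

*(b) If $A_k$, $B_k$ and $P$ are rational and Assumption 1 holds, then $\kappa_->rT/(T-n+r)$. In particular, $\kappa_-$ and $\kappa_+$ are discontinuous at every such system.*

**Proof.** (a) Use a basis of $\mathbb R^n$ whose first $r$ vectors span $\mathcal V$. Let $G'$ consist of the first $r$ rows of $G$, and $G''$ of the remaining rows. For almost every choice of the $B_k$, the entries of $G$ are algebraically independent over $\mathbb Q$. Then Assumption 1 holds.

Let $\mathbb F''\supset\mathbb F$ be the field generated by the entries of $G''$. For an $\mathbb F$-rational $W$ of dimension $w$, we have $\Gamma W=\operatorname{Im}(G'X)$, where $X$ has entries in $\mathbb F''$ and full column rank $w$. The entries of $G'$ are algebraically independent over $\mathbb F''$. Hence $G'X$ has rank $\min(r,w)\ge rw/N$, which is (12).

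(b) Here $\mathbb F=\mathbb Q$, and $\Gamma$ is a rational matrix of rank $r<N$. It has a nonzero rational null vector, so (12) fails. $\square$

### 4.4 Long Horizons

When (12) fails, the resulting loss still vanishes as the horizon grows. By Remark 1, the next theorem covers almost every time-invariant system.

**Theorem 3.** *Suppose that Assumption 1 holds and $n\ge2$. For every integer $\tau>2(n-1)^2$ with $T\ge n(2\tau+1)^{n^\tau}$,*
$$r\le\kappa_-\le\kappa_+\le\frac{r\tau}{\tau-2(n-1)^2}.$$
*In particular, $\kappa_\pm=r+O(1/\log\log T)$ as $T\to\infty$, with a constant depending only on $n$.*

**Proof.** The lower bound follows from Proposition 1. By Proposition 2, it suffices to find a digit of price at most $\tau/(\tau-2p^2)$ for an arbitrary line, where $p=n-1$. Choose coordinates in which the line is the $n$th axis, and let $g_{k,i}$ be the coordinates of $g_k$.

We first select distinct times $k_1,\dots,k_\tau$ such that the $n^\tau$ products
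$$g_{k_1,i_1}\cdots g_{k_\tau,i_\tau}\tag{14}$$
satisfy no nontrivial linear relation with coefficients in $[\![-\tau,\tau]\!]$. Suppose that $j-1$ times have been chosen with the corresponding property. Each nontrivial relation for $j$ times then confines $g_{k_j}$ to a proper hyperplane through the origin. There are at most $(2\tau+1)^{n^\tau}$ relations, and each hyperplane contains at most $n-1$ columns. The assumption on $T$ leaves an unused time that avoids them all.

Let the inputs vanish at all other times, and set
$$u_{k_j}=\sum_{\mathbf i}z_{j,\mathbf i}\prod_{l\ne j}g_{k_l,i_l},\qquad z_{j,\mathbf i}\in[\![0,\tau-1]\!],$$
where $\mathbf i=(i_l)_{l\ne j}$ ranges over $[\![1,p]\!]^{\tau-1}$. There are $\tau^{\tau p^{\tau-1}}$ arrays $z$.

The last coordinate of $Gu$ determines $z$. Indeed, its coefficient $z_{j,\mathbf i}$ multiplies the product (14) that has index $n$ in position $j$ and indices $\mathbf i$ elsewhere, and these index sequences are all different.

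Each of the first $p$ coordinates of $Gu$ is a combination of $p^\tau$ products with integer coefficients in $[\![0,\tau^2-1]\!]$. Together, these coordinates take at most $\tau^{2p^{\tau+1}}$ values. Some value is therefore shared by at least $\tau^{p^{\tau-1}(\tau-2p^2)}$ arrays.

Let $d$ be uniform on the corresponding inputs. It is a digit for the line with $\beta=p^{\tau-1}(\tau-2p^2)\log\tau$. Since $\sum_kH(d_k)\le\tau p^{\tau-1}\log\tau$, its price is as required. $\square$

## 5 Generalized Schrödinger Bridges with Reference Refinement

The bridge problem of [1] minimizes
$$\mathcal D_{\rm KL}[\mathbb P\|\mathbb Q^\rho]+\tfrac12\mathbb E_{\mathbb P}\sum_k\|B_k^\dagger(x_{k+1}-A_kx_k)\|^2$$
over path distributions $\mathbb P$ with marginals (1) and over noise distributions $\rho$. Here $\mathbb Q^\rho$ is the distribution of the system driven by independent inputs $u_k\sim\rho_k$. The correspondence with density control found in [1] extends to non-Gaussian noise, and so do our results.

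**Corollary 4.** *Suppose that Assumption 1 holds. The value of the bridge problem is $J_{\rm G}(\delta)$ for centered Gaussian noise and $J_*(\delta)$ for arbitrary noise. If $r<n$ and (12) holds, then in any family of solutions with cost $J_*(\delta)+o(L)$, every increment $u_k=B_k^\dagger(x_{k+1}-A_kx_k)$ satisfies $H_\delta(u_k)/L\to r/N$ under $\mathbb P$.*

**Proof.** Assumption 1 implies $B_k\ne0$. Paths that obey the dynamics therefore correspond bijectively to pairs $(x_0,u)$, and every $\mathbb P$ of finite cost is supported on such paths. Under this bijection, the objective is $\mathcal C$. The claims follow from Lemma 1, Theorem 2 and (13), whose derivation also applies when $N=1$. $\square$

The optimal noise distribution for a fixed $\mathbb P$ is the distribution of $u_k$. For $T>n$, the refined noise in Corollary 4 thus has the fractional entropy dimension $r/N$ at resolution $\delta$, at every time step.

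## 6 Example

Consider a double integrator that is initially almost at rest at an uncertain position and must be brought to rest at the origin. Its input is held constant between sampling times $t_0<\dots<t_T$, where $T\ge2$. With $h_k=t_{k+1}-t_k$ and $m_k=(t_k+t_{k+1})/2$,
$$P=\begin{bmatrix}1&0\\0&0\end{bmatrix},\qquad g_k=h_k\begin{bmatrix}t_T-m_k\\1\end{bmatrix}.$$
The subspace $\mathcal V$ is the position axis, and Assumption 1 holds. Hence $J_{\rm G}(\delta)=2L+O(1)$ for every schedule.

**Proposition 3.** *(a) For every schedule,*
$$1+\frac1{T-1}\le\kappa_-\le\kappa_+\le1+\frac1{\log T}.$$

*(b) If the numbers $m_{T-1}-m_k$, $k\in[\![0,T-2]\!]$, are linearly independent over $\mathbb Q$, then $\kappa_\pm=1+1/(T-1)$. Otherwise, $\kappa_->1+1/(T-1)$.*

*(c) Under uniform sampling, $\kappa_-\ge1+1/\lceil\log_2T\rceil$.*

**Proof.** Here $N=T-1$ and $\mathbb F=\mathbb Q$, and $\Gamma y$ is a fixed nonzero vector times $\sum_k(m_{T-1}-m_k)y_k$. Proposition 1 and Theorem 2 give the lower bound in (a), as well as (b).

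For the upper bound in (a), choose a time $k$ uniformly at random, and let $d$ equal $1/h_k$ at that time and zero elsewhere. The change in velocity is always $1$, while the change in position takes $T$ distinct values. Thus $d$ is a digit with $\beta=\log T$, and
$$\sum_kH(d_k)=\log T+(T-1)\log\frac T{T-1}\le\log T+1 .$$

For (c), take a plan of finite cost and put $D=\sum_kH_\delta(u_k)-H_\delta(u)$. By (2), $\sum_ku_k$ has mean square $O(\delta^2)$, and $x_0\lhd\sum_kku_k$. For $0\le j<\lceil\log_2T\rceil$, let $S_j$ be the set of times whose $j$th binary digit is $1$, and put $v_j=\sum_{k\in S_j}u_k$.

We have both $v_j\lhd(u_k)_{k\in S_j}$ and $v_j\lhd(u_k)_{k\notin S_j}$. By (5), $H_\delta(v_j)\le D+O(1)$. Since $\sum_kku_k=\sum_j2^jv_j$, it follows that $L\le\lceil\log_2T\rceil D+O(1)$. Substituting into (6) proves (c). $\square$

The digit in (a) corrects the position through the timing of a pulse of fixed size. For $T=64$, the results are as follows.

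| Priors | Sampling | Precision exponent |
|---|---|---|
| Gaussian | any schedule | $2$ |
| arbitrary | uniform | between $1.166$ and $1.241$ |
| arbitrary | almost every schedule | $64/63\approx1.016$ |

These are limits as $\delta\to0$ with the schedule fixed. The $o(L)$ terms are not uniform in the schedule, so a small timing perturbation may help only at very high precision.

## 7 Conclusion

We determined the information cost of precision for every reachable noiseless single-input system with invertible $A_k$ under Gaussian priors, and for almost every such time-varying system under arbitrary priors. The Gaussian exponent is an integer given by sparsity. The unrestricted exponent depends on arithmetic relations among the coefficients, and it can be smaller by a factor approaching the state dimension.

When condition (12) fails, we have obtained bounds but not the exact exponent, and we have not shown that $\kappa_-=\kappa_+$. Systems with several inputs or with process noise also remain open.
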